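# Averaging Once: A Short Proof of the FairZK Fairness Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** FairZK, due to Zhang, Dong, Kose, Shen and Zhang, certifies the group fairness of a secret neural network in zero-knowledge. Its central result bounds the statistical parity gap by a score computed from the weights and two vectors of input statistics. The published proof follows group means and deviations through every hidden layer. We give a proof that treats the network as a single map and averages only over its input. One elementary lemma yields the bound for deep networks, the bound for logistic regression, and the original layerwise inequalities. It also repairs a step of the published proof and reduces the deviation part of the score by a factor of at least four for networks with a hidden layer. We then justify FairZK's spectral norm check by a dimension count, and derive its zkSNARK theorem, in fixed-point arithmetic, from the same cryptographic back end.

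## 1. Introduction

The owner of a machine learning (ML) model may need to show that it treats two groups similarly without disclosing its weights. Proving many inferences in zero-knowledge is expensive. FairZK [1] instead proves the value of a *fairness score*. This score depends only on the weights, the difference $\delta_x$ between the two group means of the input, and a bound $\Delta_x$ on the deviation of each feature from its group mean.

The system rests on the theorem that the score bounds the statistical parity gap. The proof in [1] defines both statistics at every hidden layer, proves three lemmas about how they change, and combines these into two coupled recursions. Since activations do not commute with averaging, every layer contributes an error term.

**Our Solution.** We compose the layers first and average afterwards. The network $f$ satisfies

$$|f(p)-f(q)|\le K\|p-q\|,\qquad |f(p)-f(q)|\le A\,|p-q|.$$

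Up to the Lipschitz constants of the activations, $K$ is the product of the spectral norms of the weight matrices, and the row vector $A$ is the product of their entrywise absolute values. Let $\mathbb E_s$ denote the average over group $s$, and put $\bar x_s=\mathbb E_s x$. Then

$$
\begin{aligned}
|\mathbb E_0f-\mathbb E_1f|
&\le \mathbb E_0|f(x)-f(\bar x_0)|+|f(\bar x_0)-f(\bar x_1)|+\mathbb E_1|f(\bar x_1)-f(x)|\\
&\le K\|\delta_x\|+2A\Delta_x .
\end{aligned}
$$

When unrolled, the score of an $m$-layer network is a sum of $m+1$ nonnegative terms, and these two are its first and last. This already proves that the score is an upper bound. In Section 3, one observation about convexity removes the factor 2 and recovers the layerwise statements as well.

**Our Contributions.**

- **A short proof of the fairness bounds.** Theorem 1 proves the bound of [1, Section 3.3] at every layer, in both its final and its recursive form, with a better constant and no added hypothesis. The proof uses only the triangle inequality and convexity.
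- **A short analysis of the protocol.** Lemma 2 replaces the error analysis of [1, Appendix B.2] by one chain of inequalities. Theorem 2 then gives the zkSNARK statement [1, Theorem 2] with its fixed-point tolerance made explicit. Like [1], we take the general cryptographic compiler from the literature, and we claim no simplification of it.

### 1.1. Related Work

The score and the protocol are due to Zhang et al. [1], whose proof is the only one we know of. It builds on the one-layer bound of Kose and Shen [2]. The idea of comparing a record with its group mean comes from these two papers. Kariotakis and Konar [3] sharpen the bound of [2] using covariances. Their result concerns the prediction layer and needs statistics of the last hidden representation. Zero-knowledge certificates of individual fairness and robustness are studied in [4, 5].

**Sources of the techniques.** Dwork et al. [6] bound statistical parity by combining a Lipschitz condition with a transport distance between the groups, and our argument is in that spirit. Multiplying spectral norms [7] and propagating radii through absolute weight matrices [8] are standard in the study of robustness. Lemma 2 is a form of the classical inequalities of Weyl and Ostrowski, proved by the usual subspace argument [9, Chapter 4]. The sumcheck for matrix products is Thaler's [10]. Our contribution is the observation that these tools give FairZK's guarantee without a layer-by-layer analysis of the data.

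## 2. Preliminaries

Absolute values of vectors and matrices, and inequalities between them, are entrywise. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

### 2.1. Machine Learning and Fairness

**Models.** A deep neural network (DNN) has weights $W^\ell\in\mathbb R^{F_{\ell+1}\times F_\ell}$ for $0\le \ell<m$, with $F_m=1$. It computes

$$h^0=x,\qquad z^\ell=W^{\ell-1}h^{\ell-1},\qquad h^\ell=\sigma(z^\ell),\qquad \hat y=h^m .$$

The activation $\sigma$ acts entrywise and is $L$-Lipschitz. It may vary between layers. Logistic regression is the case $\hat y=\sigma(\langle w,x\rangle)$.

**Fairness.** The records form two nonempty groups, $s=0$ and $s=1$. As in [1, 2], the statistical parity gap is

$$\Delta_{SP}=|\mathbb E_0\hat y-\mathbb E_1\hat y|.$$

This is the difference in positive rates when label 1 is issued with probability $\hat y$. For equal opportunity, restrict both groups, and their statistics, to the records with true label 1.

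**Lipschitz continuity.** Let $K\ge0$ be a number and $A\ge0$ a matrix. We say that a map $f$ has *gains* $(K,A)$ if, for all $p,q$,

$$\|f(p)-f(q)\|\le K\|p-q\|\quad\text{and}\quad |f(p)-f(q)|\le A|p-q|.$$

A matrix $W$ has gains $(\|W\|,|W|)$, and $\sigma$ has gains $(L,LI)$. Chaining the inequalities shows that gains multiply under composition. Hence the map $x\mapsto h^\ell$ has gains

$$K_\ell=L^\ell\,\|W^{\ell-1}\|\cdots\|W^0\|,\qquad A_\ell=L^\ell\,|W^{\ell-1}|\cdots|W^0|. \tag{1}$$

### 2.2. Zero-Knowledge Proofs

This subsection is used only in Section 4. A zkSNARK is a non-interactive argument that is complete, knowledge sound, zero-knowledge and succinct. We write $\tilde X$ for the multilinear extension of a vector or matrix $X$ whose indices are bit strings.

**Back end.** Consider a public-coin protocol over a field $\mathbb F$ of superpolynomial size. The prover commits to some vectors and then proves claims of three kinds about them:

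- They satisfy an arithmetic circuit of logarithmic depth (GKR [11]).
- Specified values lie in a public table (LogUp [12]).
- A linear equation holds between hypercube sums of products of at most three multilinear extensions, with some variables fixed to verifier challenges (sumcheck [13]).

We use the standard compilation of such protocols [14, 15], by masked sumchecks, the Fiat–Shamir transform, and a succinct, extractable, zero-knowledge polynomial commitment. In the random oracle model, it gives a complete, zero-knowledge, non-interactive argument. From an accepted proof one extracts committed vectors that satisfy all the claims, except with negligible probability. Commitment costs aside, each claim adds polylogarithmically many field elements to the proof, and prover time is linear in the sizes of the circuits, tables and vectors.

## 3. Bounds for ML Fairness

### 3.1. Aggregated Information and the Score

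**Definition 1 (Disparity and deviation).** Let $g$ assign a vector to each record. Its *disparity* is $\delta_g=\mathbb E_0g-\mathbb E_1g$. Its *deviation* $\Delta_g$ is the least vector such that $|g-\mathbb E_sg|\le\Delta_g$ throughout group $s$, for both values of $s$.

**Definition 2 (Fairness score [1]).** The score of a DNN is $B_m$, where

$$
\begin{aligned}
D_1&=|W^0|\Delta_x, & D_{\ell+1}&=L|W^\ell|D_\ell,\\
B_0&=\|\delta_x\|, & B_\ell&=L\|W^{\ell-1}\|B_{\ell-1}+2L\|D_\ell\|.
\end{aligned}\tag{2}
$$

All our bounds are nondecreasing in $\Delta_x$, so any published upper bound may be used in its place.

### 3.2. One Lemma, and Logistic Regression as a Warm-up

**Lemma 1.** *If $f$ has gains $(K,A)$, then for every $g$,*

$$\Delta_{f(g)}\le A\Delta_g\qquad\text{and}\qquad \|\delta_{f(g)}\|\le K\|\delta_g\|+\|A\Delta_g\| .$$

*Proof.* The values of $g$ on group $s$ lie in the box $Q_s=\{p:|p-\mathbb E_sg|\le\Delta_g\}$. For each coordinate $i$, the function $t\mapsto\mathbb E_s|t-g_i|$ is convex. At either endpoint $t=\mathbb E_sg_i\pm\Delta_{g,i}$, the difference $t-g_i$ does not change sign over the group, so the function equals $\Delta_{g,i}$. It is therefore at most $\Delta_{g,i}$ in between. Thus

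$$|f(p)-\mathbb E_sf(g)|\le A\,\mathbb E_s|p-g|\le A\Delta_g\qquad\text{for all }p\in Q_s. \tag{3}$$

Letting $p$ range over the values of $g$ on group $s$ gives the first claim.

If $p\in Q_0$, then $p-\delta_g\in Q_1$. So (3) gives

$$
\begin{aligned}
\|f(p)-\mathbb E_1f(g)\|&\le\|f(p)-f(p-\delta_g)\|+\|f(p-\delta_g)-\mathbb E_1f(g)\|\\
&\le K\|\delta_g\|+\|A\Delta_g\|.
\end{aligned}\tag{4}
$$

Averaging over group 0 gives the second claim. ∎

For logistic regression, put $z=\langle w,x\rangle$. Then $\delta_z=\langle w,\delta_x\rangle$ by linearity, and $\Delta_z\le\langle|w|,\Delta_x\rangle$ by the first claim. The second claim, with $f=\sigma$ and $g=z$, gives

$$\Delta_{SP}\le L|\langle w,\delta_x\rangle|+L\langle|w|,\Delta_x\rangle .$$

This is the bound of [1, Section 3.2] with its second term halved.

### 3.3. DNN Fairness

**Theorem 1.** *For every DNN, every dataset and every $1\le\ell\le m$,*

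$$\|\delta_{h^\ell}\|\le K_\ell\|\delta_x\|+L\|D_\ell\|\le B_\ell . \tag{5}$$

*In particular, $\Delta_{SP}\le B_m$. The true statistics of the layers also satisfy*

$$
\begin{gathered}
\|\delta_{h^\ell}\|\le L\|W^{\ell-1}\|\,\|\delta_{h^{\ell-1}}\|+L\|\Delta_{z^\ell}\|,\\
\Delta_{z^1}\le|W^0|\Delta_x,\qquad \Delta_{z^\ell}\le L|W^{\ell-1}|\Delta_{z^{\ell-1}}\quad(\ell\ge2).
\end{gathered}\tag{6}
$$

*Proof.* Apply Lemma 1 to the map $x\mapsto h^\ell$ with the gains (1). Since $A_\ell\Delta_x=LD_\ell$, this gives the first inequality in (5). For the second, unroll (2) and keep only the first and last terms:

$$B_\ell\ge K_\ell\|\delta_x\|+2L\|D_\ell\|. \tag{7}$$

The three inequalities in (6) are Lemma 1 with $(f,g)$ equal to $(\sigma,z^\ell)$, $(W^0,x)$ and $(W^{\ell-1}\circ\sigma,z^{\ell-1})$, respectively. In the first we substitute $\delta_{z^\ell}=W^{\ell-1}\delta_{h^{\ell-1}}$. ∎

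### 3.4. Improvements over [1]

1. **No hidden-layer statistics.** The argument in [1] reaches the score by iterating (6), with $2L$ in front of $\|\Delta_{z^\ell}\|$. Our proof of $\Delta_{SP}\le B_m$ never takes the mean or deviation of a hidden layer. We include (6) only to recover the full original statement.

2. **A repaired step.** The proof of [1, Lemma 6] uses $|\sigma(z)-\mathbb E_s\sigma(z)|\le L|z-\mathbb E_sz|$ for each record. This can fail. For ReLU and the values $-1,0,1$, the record $z=0$ would give $1/3\le0$. The statement of that lemma is nevertheless true, by (6).

3. **A tighter bound.** Let $m\ge2$. Since $W^{m-1}$ is a row, Cauchy–Schwarz gives $D_m\le L\|W^{m-1}\|\|D_{m-1}\|$. Substituting (7) for $B_{m-1}$ in (2) then yields
$$B_m\ge K_m\|\delta_x\|+4LD_m,$$
whereas (5) gives $\Delta_{SP}\le K_m\|\delta_x\|+LD_m$.

4. **Spectral norms can often be omitted.** Using the entrywise gain in (4) gives
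$$\Delta_{SP}\le A_m(|\delta_x|+\Delta_x),$$
which takes only $m$ matrix–vector products to evaluate. By item 3, this is at most $B_m$ whenever $m\ge2$ and $|\delta_x|\le3\Delta_x$. The latter holds, for example, if each feature has overlapping ranges in the two groups, since then $|\delta_x|\le2\Delta_x$.

## 4. zkSNARKs for ML Fairness

We now show that the protocol of [1] certifies the score (2).

### 4.1. Setting

The architecture, $\delta_x$, $\Delta_x$, a commitment to the weights, and a claimed score $b$ are public. The exact score can be irrational even for integer weights, so the claim that $b$ is the score must be read in the protocol's fixed-point arithmetic.

Stored numbers are multiples of a step $\gamma$ and have absolute value at most $M$, where $M\ge1$. Products and error terms use a correspondingly finer step. As in [1], the field is large enough that no checked integer identity wraps around. Widths are padded to powers of two and are at most $F$. We fix a tolerance $0<\varepsilon\le1$.

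The relation $\mathcal R_{\mathsf{fair}}$ asks for an opening of the commitment and auxiliary values that pass the following checks [1, Section 4].

1. All values are in range, and the matrices $|W^\ell|$ are correct.
2. Let $W$ be any weight matrix, transposed if necessary to have size $n\times n'$ with $n\le n'$. There are an $n\times n$ matrix $V$ with nonzero columns, a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$, and a number $\rho\ge0$ such that
$$WW^T=V\Lambda V^T+E,\qquad VV^T=I+E',\qquad \rho^2=\max_i\lambda_i+e, \tag{8}$$
where $e$ and all entries of $E,E'$ lie in $[-\varepsilon,\varepsilon]$.
3. Evaluating (2) in fixed-point arithmetic, with each $\|W^\ell\|$ replaced by its number $\rho_\ell$, gives $b$. Square roots are checked as in (8).

### 4.2. Spectral Norm

We must show that a dishonest choice of $V$ and $\Lambda$ cannot conceal a large eigenvalue. Permuting the columns of $V$ along with the $\lambda_i$, we may assume $\lambda_1\ge\dots\ge\lambda_n$.

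**Lemma 2.** *Let $S$ be a real symmetric matrix with eigenvalues $\mu_1\ge\dots\ge\mu_n$. If $S=V\Lambda V^T+E$ and $VV^T=I+E'$, then for every $i$,*

$$|\mu_i-\lambda_i|\le|\lambda_i|\,\|E'\|+\|E\|.$$

*Proof.* Let $v_k$ be the columns of $V$, and let $q_k$ be orthonormal eigenvectors for the $\mu_k$. Choose a unit vector $u$ orthogonal to the $n-1$ vectors $v_1,\dots,v_{i-1},q_{i+1},\dots,q_n$. Then

$$
\begin{aligned}
\mu_i\le u^TSu&=\sum_{k\ge i}\lambda_k\langle v_k,u\rangle^2+u^TEu\\
&\le\lambda_i\,u^TVV^Tu+\|E\|\le\lambda_i+|\lambda_i|\,\|E'\|+\|E\|.
\end{aligned}
$$

For the lower bound, apply this to $-S,-\Lambda,-E$, with the order of the indices reversed. ∎

Since $\|E\|$ is at most the Frobenius norm of $E$, this implies the estimate of [1, Appendix B.2], where the $\lambda_i$ are implicitly nonnegative.

### 4.3. zkSNARKs for ML Models

**Theorem 2.** *With the back end of Section 2.2, the DNN protocol of [1] is a zkSNARK for $\mathcal R_{\mathsf{fair}}$. Every witness satisfies*

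$$\big|\rho_\ell^2-\|W^\ell\|^2\big|\le F\varepsilon\,(3+\rho_\ell^2)\qquad(0\le\ell<m). \tag{9}$$

*If $\varepsilon\ge4MF\gamma$, then every model whose weights, squared spectral norms and score computation stay in range has a witness for some $b$.*

*Proof.* **The checks.** Apart from the two matrix identities in (8), every check is a circuit or table claim about committed values:

- The conditions $\tau^2=1$ and $\tau v\ge0$ force $\tau v=|v|$.
- The conditions $a-\lambda_i\ge0$ for all $i$ and $\prod_i(a-\lambda_i)=0$ force $a=\max_i\lambda_i$.
- Truncation is integer division with a range-checked remainder.

The protocol tests each matrix identity on multilinear extensions, at a random point $(r,r')$ chosen after the commitments. The extension of $V\Lambda V^T$ is

$$\sum_k\tilde V(r,k)\,\tilde\lambda(k)\,\tilde V(r',k),$$

because this expression is multilinear in $(r,r')$ and correct at Boolean points. The products $WW^T$ and $VV^T$ have the same form without $\tilde\lambda$. So both tests are sumcheck claims.

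A true identity always passes. By the Schwartz–Zippel lemma, a false one passes with probability at most $2\log_2 F/|\mathbb F|$, which remains negligible over polynomially many oracle queries. The back end therefore gives a zkSNARK for $\mathcal R_{\mathsf{fair}}$.

**Accuracy.** We have $\|E\|,\|E'\|\le F\varepsilon$ and $|\lambda_1|\le\rho^2+1$. Lemma 2, with $S=WW^T$ and $i=1$, gives

$$\big|\rho^2-\|W\|^2\big|\le\varepsilon+(\rho^2+1)F\varepsilon+F\varepsilon,$$

which implies (9).

**Existence of a witness.** Take an exact decomposition $WW^T=U\Lambda^*U^T$ with $U$ orthogonal. Round the entries of $U$ and $\Lambda^*$ toward zero to obtain $V=U+R$ and $\Lambda$. Then $\|R\|\le F\gamma\le1/4$, so the columns of $V$ are nonzero. For any matrix $T$,

$$\|VTV^T-UTU^T\|\le(2\|R\|+\|R\|^2)\|T\|\le3F\gamma\|T\|.$$

Taking $T=I$ gives $\|E'\|\le3F\gamma\le\varepsilon$. Taking $T=\Lambda$ gives $\|E\|\le\gamma+3MF\gamma\le\varepsilon$. Finally, rounding down an in-range square root changes its square by at most $2M\gamma\le\varepsilon$. All checks now hold, with $b$ the computed value of (2). ∎

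The logistic regression protocol uses only absolute values and truncated products, so the same argument covers it without Lemma 2.

**Complexity.** Each layer involves vectors and circuits of total size $O(n^2+nn')=O(nn')$. The prover time is therefore $O(\sum_\ell F_\ell F_{\ell+1})$, as in [1]. This excludes the tables, the commitment scheme, and the eigendecompositions computed beforehand.

**Meaning of an accepted proof.** By (9) and the continuity of (2), every admissible $b$ for a fixed model tends to $B_m$ as $\gamma,\varepsilon\to0$. By Theorem 1, $B_m$ bounds $\Delta_{SP}$ on every dataset with the stated statistics. At finite precision, $b$ approximates this upper bound and may fall below it, just as in [1].

## 5. Conclusion

FairZK's fairness bound follows from two Lipschitz estimates for the whole network and one averaging step at its input. Its spectral norm check is justified by evaluating a quadratic form at one vector. The shorter proof also gives a smaller score and, when the groups overlap, a score that needs no spectral norms. These scores can still exceed 1, and we have not evaluated them experimentally.
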